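# A Classification of Input-Constrained Linear Plants for Tube Tracking with Finite Preview

Claude

*Autonomous unpublished manuscript*

**Abstract:** A predictive controller sees only $N$ samples of its reference. This paper determines when that is enough to follow every reference that the plant could follow within a tolerance $\Delta$ if the whole future were known. The plant is a known, reachable and observable discrete-time linear system that starts at rest. Its inputs lie in a polytope around the origin, and references may be unbounded. We give a necessary and sufficient condition for some finite window to keep the error bounded. For a single input, the condition is that either no pole lies on the unit circle, or every pole on or outside it is a simple root of unity. If the condition holds and at most one mode lies on the circle, the error can be held to $\Delta+O(1/N)$. With two or more such modes, there are outputs for which a gap above $\Delta$ persists for all $N$. For every plant, an actuator reserve of $O(1/N)$ gives error $\Delta+O(1/N)$. On every underactuated plant, this error rate is optimal for suitable outputs.

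*Keywords:* Model Predictive Control, Reference Tracking, Feasibility, Preview, Input Saturation.

## 1. INTRODUCTION

Model Predictive Control (MPC) enforces constraints by planning over a window that moves forward in time (Rawlings and Mayne [2009]). In servo applications, one of these constraints is a *tube*: the output must stay within a given distance of a time-varying reference. Brand et al. [2011] designed a parallel quadratic programming (QP) algorithm and applied it to this problem, and Di Cairano et al. [2013] developed the solver further.

A solver helps only while the QP is feasible. Brand et al. [2011] observe that a time-varying reference can destroy feasibility, suggest dilating the constraints with one slack variable, and then assume that this is never needed. This leaves a basic question. If the reference *can* be tracked, how much slack does a window of length $N$ require?

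Existing guarantees address different questions. Artificial references preserve feasibility by letting the output leave the requested path (Limon et al. [2008], Ehmann et al. [2025]). Di Cairano and Borrelli [2016] guarantee an error bound for references from a specified generator, given a suitable robust control invariant set. Output regulation under saturation uses an exosystem and an actuator margin (Lin et al. [1996]). Regret bounds for constrained MPC rely on a decaying sensitivity to the distant future (Lin et al. [2022]).

The closest impossibility result known to us is that of Rote [2003]. A pursuer in the Euclidean plane cannot stay within bounded distance of an equally fast target whose position is reported with bounded error. This concerns one plant, a pair of integrators with a disc as input set.

In this paper, we answer the question for all reachable and observable discrete-time linear plants with polytopic input constraints, assuming an exact model and a start from rest. The plants fall into three classes.

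1. A slack of order $1/N$ suffices for large $N$, whatever the size and duration of the reference.
2. A bounded slack suffices for large $N$, but for some outputs it cannot tend to zero.
3. Every controller with a finite window has unbounded error on some trackable reference.

The class depends only on the state equation and the input polytope. The negative results allow a reference on every output channel. They apply to all deterministic controllers, so no cost function or terminal set avoids them.

The classification differs from the one for global stabilization with bounded inputs, which is possible exactly when no pole lies outside the unit circle (Yang et al. [1997]). A plant with unstable poles and none on the circle is in the first class. The double integrator is in the third. So is a single-input plant with one integrator and one unstable pole, although either mode alone is in the first.

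Our constructions borrow three ideas: averaging of overlapping plans (Lin et al. [2012]), extremal aiming (Krasovskii and Subbotin [1988]), and preview-based inversion of unstable dynamics (Zou and Devasia [1999]). The main new steps are the necessity proof and an application of Helly's theorem that handles a saturating integrator without any actuator reserve.

Section 2 formulates the problem and outlines the controller. Section 3 proves the tracking bounds, and Section 4 proves the converse and states the classification. Section 5 works through three examples, and Section 6 concludes.

## 2. PREVIEW TRACKING ALGORITHM

### 2.1 Tracking Scheme

Consider the plant
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad x_k\in\mathbb R^n,\quad u_k\in U. \tag{1}$$
Fix a norm $|\cdot|$ on outputs and a tolerance $\Delta>0$. Trajectories that start at rest are extended by zero into the past.

A reference $r$ is *trackable* if $r_k=0$ for $k\le0$ and some trajectory $(x^*,u^*)$ of (1) with $x_0^*=0$ satisfies $|Cx_k^*-r_k|\le\Delta$ for all $k\ge0$. We call this trajectory a *witness*.

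A *controller with window $N$* starts from $x_{-N}=0$ and chooses $u_k\in U$ as an arbitrary function of $k$ and $(r_j)_{j\le k+N}$. It may therefore act as soon as the reference enters its window. State feedback is included, since past inputs determine the state. The best guaranteed error is
$$E_N=\inf_{\text{controllers}}\ \sup_{r\text{ trackable}}\ \sup_k|y_k-r_k|. \tag{2}$$
It is nonincreasing in $N$, and $E_N-\Delta$ is the required slack.

### 2.2 Assumptions

The following are in force throughout.

**Assumption 1:** $(A,B)$ is reachable and $(C,A)$ is observable.

**Assumption 2:** $U$ is a compact convex polytope with $0$ in its interior.

Constants $c,c',c_1,\dots$ may depend on the plant, $U$, the norm and $\Delta$. They never depend on $r$ or $N$.

### 2.3 Saturation Condition

Split $\mathbb R^n=X_s\oplus X_c\oplus X_u$ according to whether the eigenvalues of $A$ lie inside, on or outside the unit circle. Subscripts denote these stable, center and unstable components, and $n_c=\dim X_c$. We use a Euclidean state norm $\|\cdot\|$ in which the three spaces are orthogonal.

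Grouping samples into blocks of length $\ell$ gives the reachable system
$$\mathbf A=A^\ell,\qquad \mathbf B=[A^{\ell-1}B,\dots,B],\qquad \mathbf U=U^\ell.$$
For block length $p$, let $Z=\mathbf B_c\mathbf U$. For each vertex $v$ of this polytope, set
$$F_v=\{\mathbf u\in\mathbf U:\mathbf B_c\mathbf u=v\},\qquad V_v=\operatorname{span}(F_v-F_v).$$

**Condition S:** For some $p\ge1$, we have $A_c^p=I$, and the pair $(\mathbf A_u,\mathbf B_u|_{V_v})$ is reachable for every vertex $v$ of $Z$.

The second part says that when the center modes are driven at an extreme rate, the remaining input freedom still controls the unstable modes. It is vacuous if $X_u=\{0\}$. If $n_c=0$, Condition S holds with $p=1$, $Z=\{0\}$ and $F_0=U$.

### 2.4 Plans and Guides

Let $\mathcal P_t$ be the set of trajectories of (1) on $[0,t]$ with $x_0=0$ and $|Cx_k-r_k|\le\Delta$ for $k\le t$. Its elements are called *plans*. For trackable $r$, this set is nonempty, compact and convex, and it is known at time $t-N$.

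By observability and boundedness of $U$, any two trajectories satisfy
$$\|x_k-x_k'\|\le c\Big(1+\max_{k-n\le j<k}|y_j-y_j'|\Big). \tag{3}$$
Hence there is a constant $M>0$ such that any two plans in $\mathcal P_t$ have states within $M$ of each other at all times $k\le t$.

A *guide* is a sequence $(\tilde x_k,\tilde u_k)$ with $\tilde u_k\in U$ that vanishes for $k<0$ and has $\tilde x_0=0$. It need not obey the dynamics. Its *defects* are
$$d_k=\tilde x_{k+1}-A\tilde x_k-B\tilde u_k.$$
It is an *$\eta$-guide* if every $d_k$ has norm at most $\eta$ and zero center component. It has *lookahead* $H$ if $(\tilde x_k,\tilde u_k)$ is determined by $(r_j)_{j\le k+H}$.

### 2.5 Algorithm Steps

- **Step 1** Form the sets of plans for the visible part of the reference.
- **Step 2** Build a guide, using Lemma 3.1 if $n_c=0$, Lemma 3.2 if $n_c=1$, and Lemma 3.3 if $n_c\ge2$.
- **Step 3** Follow the guide with the input (5).

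These steps require Condition S. If an actuator reserve is available, Lemma 3.1 and linear feedback work for every plant.

## 3. PROOF OF THE TRACKING BOUNDS

The argument has four parts:

(1) Blending successive plans gives a guide with small defects.
(2) If $n_c=1$, a suitable choice of plans removes the center defect.
(3) If $A_c$ has finite order, the center defect can be removed at a bounded cost in tracking error.
(4) Under Condition S, the plant can follow any guide with bounded defects and no center defect.

In this section $r$ is trackable.

**Lemma 3.1.** For every $m\ge1$ there is a guide with lookahead $2m$ such that $|C\tilde x_k-r_k|\le\Delta$ and $\|d_k\|\le M/m$ for all $k$.

*Proof.* Choose $(x^j,u^j)\in\mathcal P_{(j+1)m}$ for $j\ge0$. For $jm\le k<(j+1)m$, put $\theta=(k-jm)/m$ and
$$(\tilde x_k,\tilde u_k)=(1-\theta)(x_k^j,u_k^j)+\theta(x_k^{j+1},u_k^{j+1}).$$
The constraints hold by convexity, and $d_k=(x_{k+1}^{j+1}-x_{k+1}^j)/m$. ■

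A saturated integrator cannot catch up with a plan that is ahead of it. The next lemma therefore selects a plan from which every possible successor can be joined.

**Lemma 3.2.** Let $n_c=1$. There is a constant $c_1$ such that, for every $m\ge1$, some $(c_1/m)$-guide with lookahead at most $c_1m$ satisfies $|C\tilde x_k-r_k|\le\Delta+c_1/m$ for all $k$.

*Proof.* Here $A_c=\pm1$. Write $q$ for the center coordinate. Choose an even block length $\ell$ large enough that some $\mathbf u^\pm\in\mathbf U$ change $q$ by $\pm3M$ over a block. Put $t_j=jm\ell$.

A *bridge* is a piece of a guide on $[t_j,t_{j+1}]$ that satisfies the defect and error bounds of the lemma. Let $R\subset\mathbb R^n$ be the set of states at time $t_j$ of plans in $\mathcal P_{t_{j+1}}$. For each such plan $w$, let $S(w)$ consist of the points of $R$ from which a bridge leads to the final state of $w$. Each $S(w)$ is compact and convex. We show that any $n+1$ of these sets intersect.

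Take plans $w_0,\dots,w_n$ and one of the $m$ blocks in $[t_j,t_{j+1}]$. The increments of $q$ over this block differ by at most $2M$ between any two plans.

- If the increment of $w_0$ is nonnegative, every plan has increment at least $-2M$. Call a $w_i$ with the largest $q$ at the start of the block its *leader*.
- Otherwise, every plan has increment at most $2M$. Take as leader a $w_i$ with the smallest initial $q$.

Some $w_a$ leads in $m'\ge m/(n+1)$ blocks. Fix any $w_b$. We follow the mixture $(1-\theta)w_a+\theta w_b$, starting at $\theta=0$ and raising $\theta$ by $1/m'$ in each block led by $w_a$.

Consider such a block of the first kind. Let $w'$ be the new mixture, with block input $\mathbf u'$ and increment $\beta\ge-2M$. The current state is within $M/m'$ of that of $w'$. Its center coordinate is larger by some $\tau\in[0,M/m']$. Apply
$$(1-\mu)\mathbf u'+\mu\mathbf u^-,\qquad \mu=\frac{\tau}{\beta+3M}\le\frac1{m'}.$$
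This input is admissible and has increment $\beta-\tau$. The resulting trajectory stays within $c/m'$ of $w'$ and ends the block with the same center coordinate. Reset its last state to that of $w'$. This creates a defect of norm at most $c/m'$ with zero center component. Blocks of the second kind are treated symmetrically with $\mathbf u^+$.

For $c_1$ large enough, the state of $w_a$ at $t_j$ thus lies in $S(w_b)$ for every $b$. Helly's theorem states that a family of compact convex sets in $\mathbb R^n$ has a common point if every $n+1$ of them do (Danzer et al. [1963]). Let $\hat x_j\in R$ be common to all $S(w)$.

We have $\hat x_0=0$. The point $\hat x_{j+1}$ is the state at $t_{j+1}$ of a plan in $\mathcal P_{t_{j+2}}$, hence the final state of a plan in $\mathcal P_{t_{j+1}}$. So a bridge joins $\hat x_j$ to $\hat x_{j+1}$. These bridges form a guide with lookahead $2m\ell$. ■

**Lemma 3.3.** If $A_c^p=I$, there is a $c$-guide with lookahead $0$ and $|C\tilde x_k-r_k|\le c$ for all $k$.

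*Proof.* Fix a witness $x^*$, and let $\hat x_k$ be the final state of a plan in $\mathcal P_k$. Then $\|\hat x_k-x_k^*\|\le M$. Give $\tilde x_k$ the stable and unstable components of $\hat x_k$. Its center component will follow the exact dynamics under inputs chosen in blocks of length $p$.

Reachability and $A_c^p=I$ give $0\in\operatorname{int}Z$. Write $Z=\{z:a_i^Tz\le1\text{ for all }i\}$, with one inequality per facet, and let $G(z)=\max_i a_i^Tz$.

There is a $\kappa\in(0,1)$ such that, for each $z\in Z$, the facets with $a_i^Tz\ge1-\kappa$ have a common point. Indeed, each of the finitely many facet sets $I$ without a common point has $\max_{z\in Z}\min_{i\in I}a_i^Tz<1$.

At the start of a block, let $e=(x^*-\tilde x)_c$ and $\hat e=(\hat x-\tilde x)_c$. Define
$$I=\{i:a_i^T\hat e\ge(1-\kappa)G(\hat e)\},$$
taking $I$ empty if $\hat e=0$. Choose $v\in Z$ on all facets in $I$, and a block input with $\mathbf B_c\tilde{\mathbf u}=v$.

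The next error is $e^+=e+z^*-v$ for some $z^*\in Z$. For $i\in I$, we have $a_i^Te^+\le a_i^Te$. For $i\notin I$, the bound $\|e-\hat e\|\le M$ gives $a_i^Te^+\le(1-\kappa)G(e)+c'$. Hence
$$G(e^+)\le\max\{G(e),\,(1-\kappa)G(e)+c'\},$$
and $G(e)\le c'/\kappa$ by induction. Thus $\tilde x-x^*$ is uniformly bounded, which bounds both the defects and the tracking error. ■

**Lemma 3.4.** Assume Condition S and fix $\eta_0>0$. There are constants $c$ and $H_0$ with the following property. For $0<\eta\le\eta_0$, an $\eta$-guide with lookahead $H$ yields a controller with window $H+H_0$ and $\|x_k-\tilde x_k\|\le c\eta$ for all $k$.

*Proof.* Use blocks of length $\ell=pn$, so that $\mathbf B_c\mathbf U=nZ$. For $z\in nZ$, consider
$$\{\mathbf B_u\mathbf u:\ \mathbf u\in\mathbf U,\ \mathbf B_c\mathbf u=z\}\subset X_u. \tag{4}$$
At a vertex $nv$, this set contains the image of $F_v^n$, which has interior by Condition S. Taking convex combinations over the finitely many vertices shows that every set (4) contains a ball of one fixed radius $\sigma>0$. Call its center $o(z)$. By reachability we may take $o(0)=0$, after reducing $\sigma$.

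Put $\gamma=\eta/\eta_0$ and $z_j=\mathbf B_c\tilde{\mathbf u}_j$. In block $j$, apply
$$\mathbf u_j=(1-\gamma)\tilde{\mathbf u}_j+\gamma\mathbf u_j',\qquad \mathbf B_c\mathbf u_j'=z_j,\quad \mathbf B_u\mathbf u_j'=o(z_j)+\nu_j. \tag{5}$$
Such a $\mathbf u_j'\in\mathbf U$ exists whenever $\|\nu_j\|\le\sigma$.

Let $e_j=x_{j\ell}-\tilde x_{j\ell}$. Its center component stays zero. Its stable component is driven by terms of size $O(\eta)$ and so remains $O(\eta)$. With $\mathbf d_j$ the defect accumulated over block $j$, the unstable component obeys
$$e_{u,j+1}=\mathbf A_ue_{u,j}+f_j+\gamma\nu_j,\qquad f_j=\gamma\big(o(z_j)-\mathbf B_u\tilde{\mathbf u}_j\big)-\mathbf d_{u,j}.$$
Here $\|f_j\|\le c_2\eta$, and $f_j=0$ for $j<0$.

Choose $h$ with $\|\mathbf A_u^{-h}\|c_2\eta_0\le\sigma$. Stay at rest until block $-h$, and from then on set $\gamma\nu_j=-\mathbf A_u^{-h}f_{j+h}$. Then $\|\nu_j\|\le\sigma$, and induction gives
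$$e_{u,j}=-\sum_{i=0}^{h-1}\mathbf A_u^{-i-1}f_{j+i}=O(\eta).$$
The error within each block is also $O(\eta)$. The additional preview used is $H_0=(h+1)\ell$. ■

**Theorem 1.** Under Assumptions 1 and 2:

(a) For every $N\ge2$, a controller with window $N$ and inputs in $(1+c/N)U$ follows every trackable reference with error at most $\Delta+c/N$.

(b) If Condition S holds, then $E_N<\infty$ for all large $N$.

(c) If Condition S holds and $n_c\le1$, then $E_N\le\Delta+c/N$ for all large $N$.

*Proof.* For (a), use Lemma 3.1 with $m=\lfloor N/2\rfloor$. Apply $u_k=\tilde u_k+K(x_k-\tilde x_k)$ with $A+BK$ nilpotent. The error $e=x-\tilde x$ obeys $e_{k+1}=(A+BK)e_k-d_k$, so it is $O(1/N)$. The input bound follows from $0\in\operatorname{int}U$.

Part (b) follows from Lemmas 3.3 and 3.4. For (c), apply Lemma 3.4 to the guide of Lemma 3.1 if $n_c=0$, or of Lemma 3.2 if $n_c=1$, with $m$ proportional to $N$. ■

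*Remark:* Suppose that $r$ has a witness for the tighter data $(1-\varepsilon)U$ and $(1-\varepsilon)\Delta$. If the plans in (a) use those data, a window of order $1/\varepsilon$ meets the original constraints exactly, for every plant.

## 4. PROOF OF THE CLASSIFICATION

Suppose that a controller with window $N$ has bounded error on each trackable reference. The bound may depend on the reference. We derive Condition S as follows:

(1) The controller generates a compact set of errors that absorbs all undetectable changes of the witness.
(2) At extreme points of this set, a saturated witness forces the controller to saturate.
(3) Any failure of Condition S then produces a change that the set cannot absorb.

We may assume $n_c\ge1$. Fix $p$ such that $\lambda^p=1$ for every eigenvalue $\lambda$ of $A$ that is a root of unity. By ignoring extra preview, we may also assume that $p$ divides $N$.

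The error dynamics used below are
$$\zeta_{k+1}=A\zeta_k+Bu_k^*-A^NBu_k. \tag{6}$$
Given $(u_j^*)$ and $a>0$, a perturbation
$$\delta_0=0,\qquad \delta_{j+1}=A\delta_j+B\omega_j$$
is *hidden for $k$ steps* if $u_j^*+\omega_j\in U$, $\|\omega_j\|\le a$ and $\|\delta_{j+1}\|\le a$ for all $j<k$.

**Lemma 4.1.** There are a nonempty compact set $W\subset\mathbb R^n$ and an $a>0$ with the following property. For every $\zeta_0\in W$ and every sequence $(u_k^*)$ in $U$, there is a *reply* $(u_k)$ in $U$ such that (6) satisfies $\zeta_k+\delta_k\in W$ for every $k$ and every perturbation hidden for $k$ steps. In particular, $\zeta_k\in W$.

*Proof.* A *history* is a finite initial part $(u_0^*,r_1),\dots,(u_{t-1}^*,r_t)$ of a witness and its reference. It determines the value
$$\zeta=x_t^*-A^Nx_{t-N}.$$
As the history is extended, this value evolves by (6), with the controller's input index shifted by $N$. By (3), it is bounded along each infinite history.

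Some finite history has uniformly bounded values over all its extensions. Otherwise, successive extensions with values of norm above $1,2,3,\dots$ would form an infinite history with unbounded values. Let $W$ be the closure of the set of values of these extensions.

First let $\zeta_0$ be such a value. Continue its witness with the given inputs, continue the reference as $r=Cx^*$, and take the controller's inputs as the reply. Choose $a$ so that $\|\delta\|\le a$ implies $|C\delta|\le\Delta$. A hidden perturbation then gives another history with the same reference, and hence the same reply. Its value is $\zeta_k+\delta_k$.

For a limit point $\zeta_0$, take a pointwise convergent subsequence of the replies. This is possible because $U$ is compact, and the inclusions pass to the limit because $W$ is closed. ■

**Lemma 4.2.** Every eigenvalue of $A$ on the unit circle is a root of unity.

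*Proof.* Suppose that $|\lambda|=1$ and $\lambda$ is not a root of unity. Let $\psi$ be a nonzero complex row with $\psi A=\lambda\psi$. The set $P=\psi BU\subset\mathbb C$ is a polygon or, at least, a nontrivial segment, by reachability. With $z=\psi\zeta$, equation (6) becomes
$$z^+=\lambda z+b^*-\lambda^Nb,\qquad b^*,b\in P.$$

For $|\nu|=1$, call a point of a set *$\nu$-extreme* if it maximizes $\operatorname{Re}(\bar\nu z)$ on that set. Denote the maxima on $\psi W$ and $P$ by $h_W(\nu)$ and $h_P(\nu)$. Take $z$ to be $\nu$-extreme and $b^*$ to be $\lambda\nu$-extreme. Lemma 4.1 gives
$$h_W(\lambda\nu)\ge h_W(\nu)+h_P(\lambda\nu)-h_P(\lambda^{1-N}\nu).$$
Both sides are continuous in $\nu$ and have the same integral over the circle, so they are equal everywhere. Consequently, in every such step,
$$b\text{ is }\lambda^{1-N}\nu\text{-extreme},\qquad z^+\text{ is }\lambda\nu\text{-extreme}. \tag{7}$$

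The directions in which $P$ has more than one extreme point form a finite nonempty set. Since the powers of $\lambda$ are distinct, this set contains a $\nu_0$ such that no $\lambda^k\nu_0$ with $k\ge1$ belongs to it.

Start with $z_0$ being $\lambda^{-1}\nu_0$-extreme, and take each $b_k^*$ to be $\lambda^k\nu_0$-extreme. Perturb only $u_0^*$, moving it toward an input whose image is a different $\nu_0$-extreme point. Make the move small enough to be hidden for $N+1$ steps. By Lemma 4.1 and (7), the points $\zeta_{N+1}$ and $\zeta_{N+1}+\delta_{N+1}$ lie in $W$. Their images are both $\lambda^N\nu_0$-extreme and lie at some distance $\rho>0$.

Continue from each of these two points with the same inputs $u_k^*$, $k\ge N+1$. By (7), the images of both replies are $\lambda^{k-N}\nu_0$-extreme, so they coincide. The images of the two trajectories therefore remain extreme and at distance $\rho$.

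Thus the convex hull of $\psi W$ has edges of length at least $\rho$ with infinitely many distinct outer normals. A compact planar convex set has finite perimeter, so this is impossible. ■

From now on, use blocks of length $p$. Lemma 4.1 holds for the block system with a smaller $a$, and $A^N=\mathbf A^{N/p}$. By Lemma 4.2, all eigenvalues of $\mathbf A_c$ equal one.

Choose any coordinates $q_1,\dots,q_{n_c}$ on $X_c$ in which $\mathbf A_c$ is lower triangular. Let $W'$ be the set of points of $W$ whose center component is lexicographically largest. Let $v$ be the lexicographically largest point of $Z$, which is a vertex.

**Lemma 4.3.** If $\zeta\in W'$, $\mathbf u^*\in F_v$, $\mathbf u\in\mathbf U$ and the next state $\zeta^+$ lies in $W$, then $\mathbf u\in F_v$ and $\zeta^+\in W'$.

*Proof.* Put $W^0=W$ and $F^0=\mathbf U$. Let $W^i$ be the set of maximizers of $q_i$ on $W^{i-1}$, and $F^i$ the set of maximizers of $(\mathbf B_c\mathbf u)_i$ on $F^{i-1}$. We prove the assertion for $(W^i,F^i)$ by induction. It is trivial for $i=0$.

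Let $\zeta\in W^{i-1}$ and $\mathbf u^*\in F^{i-1}$. By Lemma 4.1, some $\mathbf u$ gives $\zeta^+\in W$. For every such $\mathbf u$, the induction hypothesis gives $\mathbf u\in F^{i-1}$ and $\zeta^+\in W^{i-1}$. The first $i-1$ center coordinates of $\zeta$ and of $\mathbf B_c\mathbf u$ are therefore fixed. Triangularity yields
$$q_i(\zeta^+)=q_i(\zeta)+(\mathbf B_c\mathbf u^*)_i-(\mathbf B_c\mathbf u)_i+\kappa_i$$
with a constant $\kappa_i$.

Maximizing the first two terms on the right shows that $\kappa_i\le0$. Minimizing them shows that $\kappa_i\ge0$. So $\kappa_i=0$. For $\zeta\in W^i$ and $\mathbf u^*\in F^i$, the inequality $q_i(\zeta^+)\le q_i(\zeta)$ now forces $\mathbf u\in F^i$ and $\zeta^+\in W^i$. ■

**Lemma 4.4.** Condition S holds.

*Proof.* Fix $\mathbf u^*$ in the relative interior of $F_v$. Let $\mathcal R\subset X_u$ be the reachable subspace of $(\mathbf A_u,\mathbf B_u|_{V_v})$. Choose a linear map $K:\mathbb R^n\to V_v$ that vanishes on $X_s\oplus X_c$ and makes $\mathbf A_u+\mathbf B_uK$ nilpotent on $\mathcal R$. For $\mathbf w\in\mathbf U$, define
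$$\hat A=\mathbf A+\mathbf BK,\qquad g_k=\hat A^k\mathbf B(\mathbf w-\mathbf u^*).$$
Since $\mathbf B_cV_v=0$, the center component of $g_k$ is $\mathbf A_c^k\mathbf B_c(\mathbf w-\mathbf u^*)$.

Suppose that $(g_k)$ is unbounded. Fix $a'>0$ so small that $\|\delta\|\le a'$ implies $\|\delta\|\le a$, $\|K\delta\|\le a$ and $\mathbf u^*+K\delta\in F_v$. Consider large $k$ with $\|g_k\|=\max_{j\le k}\|g_j\|$. The perturbation
$$\omega_0=\frac{a'}{\|g_k\|}(\mathbf w-\mathbf u^*),\qquad \omega_j=K\delta_j\quad(j\ge1)$$
of the constant input $\mathbf u^*$ is hidden for $k+1$ steps, and $\delta_{k+1}=a'g_k/\|g_k\|$. An unperturbed trajectory that starts in $W'$ stays there, by Lemma 4.3. Passing to a subsequence, we obtain
$$\zeta\in W',\qquad \zeta+g\in W,\qquad g=\lim a'g_k/\|g_k\|\ne0. \tag{8}$$
We use (8) twice.

*The unstable modes.* Suppose that $\mathcal R\ne X_u$, and let $\pi:\mathbb R^n\to X_u/\mathcal R$ be the natural projection. Then $\pi\mathbf BV_v=0$, and $\pi\hat A=\pi\mathbf A=\bar A\pi$ for a map $\bar A$ with all eigenvalues outside the unit circle.

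The map $\pi$ is constant on $W'$. To see this, start from two points of $W'$ with the constant input $\mathbf u^*$. Both replies lie in $F_v$, so the projected difference is multiplied by $\bar A$ at each step. It stays bounded and must therefore be zero.

By reachability, we can choose $\mathbf w$ with $\pi g_0\ne0$. Then $g_k$ grows exponentially, while its center component grows at most polynomially. Hence $g$ has zero center component, and $\zeta+g\in W'$. This gives $\pi g=0$.

The same comparison of growth rates places $g$ in the unstable spectral subspace of $\hat A$. But $\ker\pi=X_s\oplus X_c\oplus\mathcal R$ is invariant under $\hat A$, with spectral radius at most one there. So $g=0$, a contradiction. We conclude that $\mathcal R=X_u$ for every triangularizing choice of coordinates.

*The center modes.* Put $J=\mathbf A_c-I$, and suppose that $J^s\ne0=J^{s+1}$ with $s\ge1$. Choose a row $\vartheta$ with $\xi=\vartheta J^s\ne0$. Let $Y$ be the space of rows $\varphi$ with $\varphi J^s=0$. Then $\xi J=0$, $\xi\in Y$ and $\vartheta\notin Y$. Moreover, right multiplication by $J$ maps every row into $Y$.

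We can therefore choose triangularizing coordinates in this order: $\xi$, the rest of a basis of $Y$, then $-\vartheta$, and then any completion. The first coordinate of $v$ is $\xi v=\max_{z\in Z}\xi z$. It is positive, because $\xi$ is a left eigenvector, the plant is reachable and $0\in\operatorname{int}\mathbf U$. In particular, $J^sv\ne0$.

Take $\mathbf w=0$. Since $\mathcal R=X_u$, the stable and unstable components of $g_k$ tend to zero. Its center component is
$$-\mathbf A_c^kv=-\binom ksJ^sv+O(k^{s-1}).$$
Thus $g$ is a positive multiple of $-J^sv$. Its coordinates from $Y$ vanish, and its next coordinate is a positive multiple of $\xi v$. So the center component of $\zeta+g$ is lexicographically larger than that of $\zeta$, contradicting (8).

Hence $\mathbf A_c=I$. All coordinate systems are now triangularizing, and every vertex of $Z$ is lexicographically largest in one of them. The first part gives the required reachability at each vertex. ■

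The remaining lower bounds do not use the controller assumed at the start of this section. They are proved in the Appendix.

**Lemma 4.5.** Use the maximum norm on outputs.

(a) If $\operatorname{rank}B<n$, there are an injective $C$ and a $c>0$ such that $E_N\ge\Delta+c/(N+1)$ for all $N$. This holds even if the controller's inputs are unconstrained.

(b) If $A_c^p=I$ and $n_c\ge2$, there are an injective $C$ and a $c>0$ such that $E_N\ge\Delta+c$ for all $N$.

**Theorem 2.** Under Assumptions 1 and 2, and for every $\Delta>0$, the triple $(A,B,U)$ belongs to exactly one of the following classes.

1. **Condition S holds and $n_c\le1$.** For every observable output and every norm, $E_N\le\Delta+c/N$ for all large $N$. If $\operatorname{rank}B<n$, this order is attained for some output.
2. **Condition S holds and $n_c\ge2$.** For every observable output and every norm, $E_N<\infty$ for all large $N$. For some output with the maximum norm, $\inf_NE_N>\Delta$.
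3. **Condition S fails.** For every observable output, every norm and every $N$, each controller with window $N$ has unbounded error on some trackable reference.

*Proof.* The first two cases combine Theorem 1 with Lemma 4.5. The third is the contrapositive of Lemma 4.4. ■

**Corollary 3.** For a single-input plant, the poles determine the class:

| Poles | Class |
|---|---|
| None on the unit circle | 1 |
| One simple pole at $1$ or $-1$, all others inside the circle | 1 |
| Two or more simple roots of unity, all others inside the circle | 2 |
| Any other configuration | 3 |

*Proof.* Condition S always holds when $n_c=0$. If $n_c\ge1$, every $A_c^jB_c$ is nonzero. Each vertex of $Z$ then fixes all $p$ inputs, so $V_v=\{0\}$ and Condition S requires $X_u=\{0\}$. A reachable single-input plant has one Jordan block per eigenvalue. Hence $A_c$ has finite order exactly when its eigenvalues are simple roots of unity. ■

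*Remark:* The third class concerns guarantees that are uniform in the size of the maneuver. Dividing the input of Theorem 1(a) by $1+c/N$ gives admissible inputs and an error of at most $\Delta+c(1+\sup_k|r_k|)/N$, for every plant. In the first class, the dependence on $\sup_k|r_k|$ can be removed. In the third, it cannot.

## 5. CASE STUDY

### 5.1 Example I: Damped Servo

The position–velocity servo of Brand et al. [2011], with position taken as the integral of velocity, has continuous-time poles $0$ and $-0.1$. Its sampled model is in the first class. A symmetric velocity limit can be included as a scaled second output with zero reference.

Theorem 1(c) then gives, for large $N$, a controller that respects the actuator limits exactly. It exceeds the tube and the velocity limit by at most $O(1/N)$ on every reference for which all these constraints can be met. This is a statement about the controller of Section 2.5, not about the particular quadratic cost used by Brand et al.

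### 5.2 Example II: Undamped Servo

Without damping or a velocity limit, consider
$$x_{p,k+1}=x_{p,k}+x_{v,k},\qquad x_{v,k+1}=x_{v,k}+u_k,\qquad y_k=x_{p,k},$$
with $|u_k|\le1$ and $\Delta\le1$. This plant is in the third class, and the failure can be seen directly.

Let $\bar x$ result from $u_0=0$ and $u_k=1$ for $k\ge1$. For $T\ge1$, form another witness by changing $u_0$ to $\Delta/T$. Let $r^T$ equal $\bar x_p$ through time $T$, and the position of this witness afterwards. Each $r^T$ is trackable.

For any controller, the velocity difference $x_{v,k}-\bar x_{v,k}$ is nonincreasing for $k\ge1$. If it ever falls below $\Delta/T$ at such a time, the error on $r^T$ grows at least linearly.

Suppose that the controller avoids this for every $T$. Its state at time $k$ is the same for the references $\bar x_p$ and $r^{k+N}$. On the reference $\bar x_p$, we therefore have $x_{v,k}-\bar x_{v,k}\ge\Delta/(k+N)$. Summing gives
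$$x_{p,k}-\bar x_{p,k}\ge x_{p,1}-\bar x_{p,1}+\Delta\ln\frac{k+N}{1+N}.$$
The controller must drift away from a reference that the plant could follow exactly.

### 5.3 Example III: Stable Plant with One Input and One Output

The order $1/N$ does not require the special outputs of Lemma 4.5. Take $U=[-1,1]$, $\Delta=1$ and
$$y_{k+1}=s_k:=u_k+u_{k-1}+u_{k-2}+u_{k-3}.$$
All poles are zero. We show that $E_N\ge1+2/(N+7)$.

Put $L=\lceil(N+1)/4\rceil$ and $T_i=i+4L$ for $i\in\{2,4\}$. From time $0$ through $T_i$, witness $i$ uses $u_k^*=1$ if $k\equiv i\pmod4$, and $u_k^*=-1$ otherwise. Afterwards it holds $u_k^*=1$.

For $0\le k\le2$, the two witnesses' sums $s_k^*$ differ by at most two, and we let $r_{k+1}$ be their midpoint. For $3\le k\le T_i$, witness $i$ has $s_k^*=-2$. There we set $r_{k+1}=-3$ for even $k$ and $r_{k+1}=-1$ for odd $k$. For $k>T_i$, set $r_{k+1}=s_k^*+1$.

Both references are trackable, and the controller's inputs through time $4$ are the same for both. Suppose that its error is at most $1+\varepsilon$. Then:

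- $s_4\le-2+\varepsilon$, so $u_2+u_4\le\varepsilon$.
- For even $k$ with $6\le k\le T_i$, we have $u_k-u_{k-4}=s_k-s_{k-1}\le2\varepsilon$.
- $s_{T_i+3}\ge4-\varepsilon$, so $u_{T_i}\ge1-\varepsilon$.

Hence $1-\varepsilon\le u_i+2L\varepsilon$ for $i=2,4$. Adding these inequalities gives $\varepsilon\ge2/(4L+3)\ge2/(N+7)$. With Theorem 1(c), this shows that $E_N-1=\Theta(1/N)$, although the plant remembers only four samples.

## 6. CONCLUSIONS AND FUTURE WORK

For reachable and observable linear plants with polytopic input constraints, we have characterized when finite preview keeps every trackable reference within a bounded tube. We have also characterized when the required slack vanishes for every output, and shown that $1/N$ is its optimal general order.

The analysis assumes an exact model and treats state limits as soft constraints. Three questions remain: the classification under hard state limits, the identification of the outputs in the second class for which the slack does vanish, and the efficient computation of the common point in Lemma 3.2.

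## 7. APPENDIX

*Proof of Lemma 4.5(a).* The space $\mathcal E=\{x:(A-I)x\in\operatorname{range}B\}$ has dimension at least $\operatorname{rank}B$. If it were contained in $\operatorname{range}B$, the two spaces would be equal and invariant under $A$. This contradicts reachability, since $\operatorname{rank}B<n$.

So there is an equilibrium state $\bar x\notin\operatorname{range}B$. Choose a row $\psi$ with $\psi B=0$ and $\psi\bar x=1$, and put $\varphi=\psi(A-I)$. Then $\varphi\bar x=0$, and for any inputs,
$$\psi x_{k+1}-\psi x_k=\varphi x_k.$$

Take the output $y=(x,\psi x,\varphi x,\varphi x)$. For a small $\delta>0$, independent of $N$, two witnesses reach $\pm\delta\bar x$ at time $n$ and stay there, with all outputs of norm at most $\Delta$. Let their references be zero, with two exceptions:

- From time $n$ on, the last two channels equal $\Delta$ and $-\Delta$.
- At time $n+N$, the channel $\psi x$ equals $\pm(\delta+\Delta)$, according to the witness.

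Both references are trackable, and the controller reaches the same $x_n$ for both. An error of at most $\Delta+\varepsilon$ forces $|\varphi x_k|\le\varepsilon$ for $k\ge n$, and $\pm\psi x_{n+N}\ge\delta-\varepsilon$. Subtracting the two runs gives $2(\delta-\varepsilon)\le2N\varepsilon$, so $\varepsilon\ge\delta/(N+1)$. ■

*Proof of Lemma 4.5(b).* Choose a vertex $v$ of $Z$ and two independent rows $\xi_1,\xi_2$ that are both maximized over $Z$ at $v$. Extend them by zero on $X_s\oplus X_u$. Choose $g\in X_c$ with $\xi_1g=1$ and $\xi_2g=-1$, and take
$$y=\big(x,\ \xi_1x,\ \xi_2x,\ (\xi_1+\xi_2)x\big).$$

Let $\bar x$ rest until time $n$ and then repeat a block input from $F_v$. Witnesses 1 and 2 reach $\delta g$ and $-\delta g$ at time $n$, and then use the same inputs as $\bar x$. Since $A_c^p=I$, a small $\delta>0$ keeps their outputs within $\Delta$ of $C\bar x$ at all times.

Put $T=n+p(N+1)$. Let reference $i$ equal $C\bar x$, with two exceptions:

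- At time $n$, the last channel equals $-\Delta$.
- At time $T$, the channel $\xi_ix$ equals $\xi_i\bar x_T+\delta+\Delta$.

Both references are trackable, and the controller reaches the same $x_n$ for both. An error of at most $\Delta+\varepsilon$ gives $(\xi_1+\xi_2)x_n\le\varepsilon$. Because $v$ maximizes $\xi_i$, the quantity $\xi_i(x-\bar x)$ cannot increase from one block to the next after time $n$. Therefore
$$\xi_ix_n\ge\xi_i(x_T-\bar x_T)\ge\delta-\varepsilon,\qquad i=1,2.$$
Adding these inequalities gives $\varepsilon\ge2\delta/3$, independently of $N$. ■
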